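\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\bf SIRS Epidemics on Undirected Networks:\\ Arbitrary Dynamics Beside a Stable Endemic State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Above the epidemic threshold, the discrete-time mean-field SIRS map on a connected graph has a unique endemic fixed point. We ask how far this fact can be strengthened toward a description of the dynamics. Let $\beta$, $\delta$ and $\gamma$ be the probabilities of transmission, recovery and loss of immunity. We prove that the fixed point is locally stable on every undirected graph when $\beta\le\gamma/(4-2\gamma)$. We then show that this has no global counterpart. If $\beta$, $1-\delta$ and $1-\gamma$ are small enough, the model can follow any sparse Lipschitz differential equation confined to a cube, forever and with a prescribed error in the velocity. The solution is read from the rescaled infection levels of certain groups of nodes at every third step. The required smallness depends on the accuracy and on the sparsity and Lipschitz bounds, but not on the dimension. The graphs are static, undirected, unweighted and of bounded degree, and all nodes have the same rates. The exact Markov chain follows the same equation for a time exponential in the group size. Consequently, for fixed rates in this range, the stable fixed point can coexist with chaos or with exponentially long oscillations, and predicting the mean-field model is PSPACE-hard.
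\end{abstract}

\section{Introduction}

The classical theory of endemic diseases rests on a dichotomy: below a threshold the infection disappears, and above it the infection settles at a steady level. On a network, the usual way to recover this picture is to replace the Markov chain of the epidemic by a mean-field map and to study the fixed points of the map.

For the discrete-time SIRS (susceptible-infected-recovered-susceptible) model, this was done by Azizan Ruhi and Hassibi \cite{source}. When $\beta\lambda_{\max}(A)/\delta<1$, they show that the disease-free state attracts every orbit and that the chain mixes in logarithmic time. When the ratio exceeds one, they show that there is exactly one more fixed point. They remark that orbits can approach a cycle instead, and point to positive stability results for related models. This leaves two questions. When is the endemic fixed point stable? And does a unique, stable fixed point govern the epidemic?

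We answer the first question for small $\beta$, on every undirected graph (Theorem~\ref{thm:local}). Our main result answers the second in the negative. For small $\beta$, and $\delta,\gamma$ close to one, the choice of graph alone can make both the map and the exact chain follow a prescribed sparse differential equation, up to a small error in the velocity (Theorem~\ref{thm:main}). The endemic fixed point remains unique and locally stable throughout. The idea is that a heavily exposed node runs through $S\to I\to R\to S$ with period three, so it carries a phase, which slips whenever the node escapes infection. We program the slow motion of these phases. The difficulty is that contacts are symmetric and that nothing outside the network distinguishes one phase from another.

The closest earlier results concern local stability. For the immune-admitting SIS map, \cite{ahn,journal} give a three-node graph with an unstable fixed point, exclude real eigenvalues $\ge1$, and prove local stability on random graphs of growing degree. Gatti and Como \cite{gatti} prove local stability for the continuous-time network SIRS model and conjecture global stability. Our examples are specific to discrete time and do not bear on that conjecture. Oscillations or chaos have been reported in models with further ingredients, such as long fixed stage durations \cite{kuperman}, behavioral feedback and seasonality \cite{wagner}, or two-stage contagion \cite{munoz}. We know of no earlier proof of chaos for the model of \cite{source}.

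Realizing arbitrary dynamics inside a restricted class of equations goes back to Smale \cite{smale}. We borrow the use of sigmoidal hidden units and of fast variables from work on neural networks \cite{funahashi,vakulenko}. Symmetric Hopfield networks can also compute \cite{sima}, but they have a Lyapunov function and eventually come to rest.

\section{Model Description}

\subsection{Exact Markov Chain Model}
Let $G$ be a connected simple undirected graph with $n$ nodes and adjacency matrix $A$, and let $\beta,\delta,\gamma\in(0,1]$. Given the state $\xi(t)\in\{S,I,R\}^n$, the nodes update independently. A susceptible node with $k$ infected neighbors becomes infected with probability $1-(1-\beta)^k$. An infected node recovers with probability $\delta$, and a recovered node becomes susceptible with probability $\gamma$. Otherwise a node keeps its state.

\subsection{Nonlinear Model}
Let $\Delta$ be the simplex of probability vectors with three entries. The mean-field map $\Phi:\Delta^n\to\Delta^n$ is
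\begin{equation}\label{eq:map}
\boxed{\begin{aligned}
P_{S,i}(t+1)&=(1-f_i)P_{S,i}(t)+\gamma P_{R,i}(t),\\
P_{I,i}(t+1)&=(1-\delta)P_{I,i}(t)+f_iP_{S,i}(t),\\
P_{R,i}(t+1)&=(1-\gamma)P_{R,i}(t)+\delta P_{I,i}(t),
\end{aligned}}
\qquad f_i=1-\prod_{j\sim i}\bigl(1-\beta P_{I,j}(t)\bigr).
\end{equation}
We identify the states of the chain with the vertices of $\Delta^n$. Then the conditional law of $\xi_i(t+1)$ is exactly $\Phi(\xi(t))_i$.

We use one result of \cite[Section IV]{source}: if $\beta\lambda_{\max}(A)/\delta>1$, then $\Phi$ has exactly one fixed point other than the disease-free one, and $P_{I,i}>0$ there for all $i$. We call it the \emph{endemic fixed point}.

\subsection{Target Model}
A map $F:[-2,2]^N\to\mathbb R^N$ is a \emph{$D$-sparse system} if
\begin{itemize}
\item each $F_i$ depends on at most $D$ coordinates, and each coordinate occurs in at most $D$ of the $F_i$;
\item each $F_i$ is bounded by $D$ in absolute value and is $D$-Lipschitz in the maximum norm;
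\item $\sgn(x_i)F_i(x)\le-1/D$ whenever $|x_i|=2$.
\end{itemize}
Every Lipschitz field that points strictly into the cube is $D$-sparse for some $D$. An \emph{$\epsilon$-solution} is a Lipschitz curve in the state space with $\|\dot x-F(x)\|_\infty\le\epsilon$ almost everywhere. We use this term for other differential equations too.

\section{Local Stability ($\beta\le\frac{\gamma}{4-2\gamma}$)}

As in \cite{gatti}, we eliminate the recovered coordinates from the eigenvalue problem. The symmetry of $A$ then leaves only one possible kind of instability.

\begin{theorem}\label{thm:local}
Let $\beta\lambda_{\max}(A)/\delta>1$, and consider the Jacobian of $\Phi$ on $\Delta^n$ at the endemic fixed point.
\begin{enumerate}
\item[a)] Every eigenvalue $z$ with $|z|\ge1$ is real and at most $-1$.
\item[b)] If $\beta\le\gamma/(4-2\gamma)$, there is no such eigenvalue, so the fixed point is locally exponentially stable.
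\end{enumerate}
\end{theorem}

\begin{proof}
Write $s_i,x_i$ for the values of $P_{S,i},P_{I,i}$ at the fixed point. Then $\delta x_i=f_is_i$ and $s_i,x_i,f_i\in(0,1)$. Put $c=1-\gamma$ and
\[
J_{ij}=\frac{s_i(1-f_i)\beta A_{ij}}{1-\beta x_j},\qquad
g_i(z)=z-1+\delta+f_i\Bigl(1+\frac{\delta}{z-c}\Bigr).
\]
Take an eigenvector with $|z|\ge1$ and infected part $u$. Its recovered part is $\delta u/(z-c)$, so $u\ne0$ and
\begin{equation}\label{eq:eig}
g_i(z)u_i=(Ju)_i\quad\text{for all }i.
\end{equation}

a) Among independent events of probabilities $\beta x_j$, $j\sim i$, exactly one occurs with probability $(Jx)_i/s_i$, and at least one occurs with probability $f_i$. Hence $(Jx)_i\le\delta x_i$, and the spectral radius of $J$ is at most $\delta$. A positive diagonal similarity makes $J$ symmetric. Taking the Rayleigh quotient of \eqref{eq:eig} in that basis gives
\[
z-1+\delta+\bar f\Bigl(1+\frac{\delta}{z-c}\Bigr)=\mu,\qquad \bar f\in(0,1),\quad\mu\in[-\delta,\delta].
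\]
This excludes real $z\ge1$. Multiplying by $z-c$ gives a real quadratic whose roots have product
\[
c(1-\delta-\bar f+\mu)+\bar f\delta\le c(1-\bar f)+\bar f\delta<1.
\]
A nonreal root would therefore have $|z|<1$.

b) The hypothesis says that $\beta+\tau\le\frac12$, where $\tau=\frac{1-\gamma}{2-\gamma}$. Each $g_i$ increases on $(-\infty,-1]$, so on that interval
\[
-g_i(z)\ge-g_i(-1)=\delta(1-\tau f_i)+(1-\delta)(2-f_i)=:\ell_i .
\]
Let $v_j=x_j(1-\beta x_j)$. Then
\[
(Jv)_i=s_i(1-f_i)\sum_{j\sim i}\beta x_j\le s_i(1-f_i)\log\frac1{1-f_i}\le\delta x_i\Bigl(1-\frac{f_i}2\Bigr).
\]
On the other hand, $\beta\delta x_i<\beta f_i\le\beta\delta f_i+\beta(1-\delta)$ and $\beta\le\frac12$, so
\[
(1-\beta x_i)\ell_i\ge\delta(1-\tau f_i)-\beta\delta x_i+(1-\beta)(1-\delta)>\delta\Bigl(1-\frac{f_i}2\Bigr).
\]
Thus $(Jv)_i<\ell_iv_i$ for all $i$. This contradicts \eqref{eq:eig} at an index that maximizes $|u_i|/v_i$.
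\end{proof}

Some condition is needed in b). On the four-cycle with $\beta=\delta=1$ and $\gamma=\frac12$ we have $x_i=(7-\sqrt{37})/6$. The matrix $J$ has the eigenvalue $-(2-2x_i)/(2-x_i)<-0.917$, while $g_i(-1)>-0.906$. So \eqref{eq:eig} has a solution with $z<-1$.

\section{Arbitrary Dynamics ($\beta,\,1-\delta,\,1-\gamma$ Small)}

Fix $D\ge1$ and $\epsilon>0$, and let $F$ be a $D$-sparse system. Decreasing $\epsilon$ only strengthens the statements below, so we take it as small as needed. A \emph{constant} may depend on $D$ and $\epsilon$, but not on $F$ or $N$.

\subsection{Phase Networks}
Index the entries of $\Delta$ by \emph{phases} $a\in\mathbb Z_3$. Let $e_a$ be the unit vectors and let $\sigma$ be the shift $\sigma e_a=e_{a+1}$. A \emph{phase network} consists of blocks $u$ with sizes $n_u>0$, speeds $\kappa_u>0$ and symmetric couplings $E_{uv}\ge0$. With $W_{uv}=E_{uv}/n_u$, the states $\pi^u\in\Delta$ obey
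\begin{equation}\label{eq:phase}
\boxed{\dot\pi^u=\kappa_u(\sigma-1)\bigl(e^{-y^u}\circ\pi^u\bigr),\qquad y^u=\sigma\sum_vW_{uv}\pi^v,}
\end{equation}
where the exponential and the product $\circ$ act entrywise. Thus mass moves from phase $a$ to phase $a+1$ at rate $\kappa_ue^{-y^u_a}$. We freely add a fixed multiple of $\one$ to the \emph{field} $y^u$, since this amounts to changing $\kappa_u$. In a \emph{biased} network, an arbitrary fixed vector $b^u\in\mathbb R^3$ may be added to $y^u$.

All our networks have $O(N)$ blocks, each coupled to boundedly many others. Their sizes, speeds, couplings and biases come from finite lists that depend only on $D$ and $\epsilon$. Each estimate below involves boundedly many blocks, and so holds uniformly in $N$.

We say that a network \emph{follows} $F$ if it has output blocks $1,\dots,N$, constants $\lambda>0$ and $0<\eta\le\epsilon\lambda/2$, and a continuous map $\iota$ from $[-1,1]^N$ to its state space, with the following properties. Put
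\[
X_i(\pi)=(1-2\pi^i_2)/\lambda .
\]
Then $X\circ\iota$ is the identity. Moreover, along every $\eta$-solution on an interval $[0,T]$ that starts within $\eta$ of the image of $\iota$, the curve $X(\pi)$ is an $\epsilon$-solution of $F$, and $\pi_0^i\le\epsilon\lambda$ for all outputs $i$. We call $\eta$ the \emph{tolerance}.

\subsection{Biased Networks}
A bias can confine a block to two phases. Blocks confined to different pairs of phases act on each other asymmetrically, although $E$ is symmetric.

\begin{lemma}\label{lem:biased}
Some biased network follows $F$.
\end{lemma}

\begin{proof}
\emph{Step 1: approximation.} Linear combinations of the functions $\tanh(b+w\cdot x)$ are uniformly dense in the continuous functions on a cube \cite{cybenko}. Hence there are disjoint index sets $H_i$ with
\begin{equation}\label{eq:approx}
\Bigl|F_i(x)-\sum_{k\in H_i}a_kg_k(x)\Bigr|\le\frac\epsilon4,\qquad g_k(x)=\tanh\Bigl(b_k+\sum_jw_{kj}x_j\Bigr),
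\end{equation}
where $g_k$ uses only the variables of $F_i$. Since $\tanh$ is odd, we may take $a_k>0$. By the Arzel\`a--Ascoli theorem, a finite list of such approximations serves for all possible $F_i$.

\emph{Step 2: units.} Put $d_c=e_{c+1}-e_{c-1}$. A \emph{unit} is a block $u$ with a type $c=c(u)\in\mathbb Z_3$, a mass $M_u>0$, an offset $b_u\in\mathbb R$ and a scale $\lambda_u$. The scale is $1$ for a \emph{nonlinear} unit and a small number $\lambda$ for a \emph{linear} unit. Define $x_u=(1-2\pi^u_{c-1})/\lambda_u$ and $\bar\pi^u=\frac12(e_{c+1}+e_{c-1})$, so that
\begin{equation}\label{eq:decomp}
\pi^u=\bar\pi^u+\tfrac12\lambda_ux_ud_c+\pi^u_c(e_c-e_{c+1}).
\end{equation}
Given symmetric weights $\Gamma_{uv}\ge0$ and a large number $\Theta$, set
\[
n_u=\frac{M_u}{\lambda_u^2},\qquad E_{uv}=\frac{4\Gamma_{uv}}{\lambda_u\lambda_v},\qquad
b^u=\lambda_ub_ud_c-\Theta e_c-\sigma\sum_vW_{uv}\bar\pi^v .
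\]
The exit rate from phase $c$ is of order $e^{\Theta}$, and the other two rates do not involve $\Theta$. So if $\pi_c^u\le\eta\le1$ initially, then $\pi^u_c\le\eta+C'e^{-\Theta}$ along any $\eta$-solution, with $C'$ independent of $\Theta$ and $\eta$. Up to errors that vanish as $\Theta\to\infty$ and $\eta\to0$, we therefore have
\[
y^u=-\Theta e_c+\lambda_uY^u,\qquad Y^u=b_ud_c+\frac2{M_u}\sum_v\Gamma_{uv}x_vd_{c(v)+1},
\]
and the equation for $\pi^u_{c-1}$ reads
\begin{equation}\label{eq:unit}
\dot x_u=\kappa_u\rho_u\Bigl(\frac{\tanh(\lambda_u\phi_u)}{\lambda_u}-x_u\Bigr),\qquad
\rho_u=e^{-\lambda_uY^u_{c-1}}+e^{-\lambda_uY^u_{c+1}} .
\end{equation}
Here $\phi_u=\frac12\langle d_c,Y^u\rangle$, that is,
\[
\phi_u=b_u+\frac1{M_u}\sum_v\Gamma_{uv}\chi_{uv}x_v,\qquad
\chi_{uv}=\begin{cases}2,&c(u)=c(v)+1,\\-1,&\text{otherwise.}\end{cases}
\]
For a linear unit, \eqref{eq:unit} tends to $\dot x_u=2\kappa_u(\phi_u-x_u)$ as $\lambda\to0$, uniformly on bounded sets. We choose $\lambda$, then $\Theta$, then $\eta$, after all other parameters. We may thus use this limit for linear units and \eqref{eq:unit} for nonlinear units, with errors at most $\epsilon/4$, as long as all $|x_u|\le4$. The same choices give $\pi^u_c\le\epsilon\lambda$.

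\emph{Step 3: wiring.} Let $s>0$ be small. For each $i$ take linear units $i,i',i''$ of types $0,1,0$, with zero offsets. Unit $i$ is the output. For each $k\in H_i$ take a nonlinear unit of type $2$ with offset $b_k$. Set
\begin{gather*}
M_i=1,\qquad M_k=s,\qquad M_{i'}=2\Gamma_{ii'}=2s^{-2},\qquad M_{i''}=\Gamma_{ii''}=s^{-2}+1,\\
\Gamma_{kj}=\tfrac49a_k1_{\{j=i\}}+s\,w_{kj}^-,\qquad
\Gamma_{kj'}=\tfrac29a_k1_{\{j=i\}}+\tfrac s2\,w_{kj}^+\qquad(k\in H_i),
\end{gather*}
where $w^\pm=\max(\pm w,0)$. All other weights are zero. Then
\begin{align*}
\phi_{i'}&=x_i-\tfrac{s^2}2\textstyle\sum_k\Gamma_{ki'}x_k, &
\phi_i&=-s^{-2}x_{i'}-(s^{-2}+1)x_{i''}+2\textstyle\sum_k\Gamma_{ki}x_k,\\
\phi_{i''}&=-x_i, &
\phi_k&=b_k+s^{-1}\textstyle\sum_j(2\Gamma_{kj'}x_{j'}-\Gamma_{kj}x_j).
\end{align*}
Write $x=(x_1,\dots,x_N)$ and consider the region
\begin{equation}\label{eq:region}
|x_i|\le2,\qquad|x_k-g_k(x)|\le\sqrt s,\qquad|x_{i'}-\phi_{i'}|\le s^3,\qquad|x_{i''}-\phi_{i''}|\le s^3 .
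\end{equation}
The weights satisfy $2\Gamma_{kj'}-\Gamma_{kj}=sw_{kj}$ and $2\Gamma_{kj}+\frac12\Gamma_{kj'}=a_k1_{\{k\in H_j\}}+O(s)$. In the region \eqref{eq:region} it follows that
\[
\tanh\phi_k=g_k(x)+O(s),\qquad\phi_i-x_i=\sum_{k\in H_i}a_kg_k(x)+O(\sqrt s),
\]
with implied constants independent of $s$ and of the speeds. Take $\kappa_i=\frac12$ and fix $s$ small. By \eqref{eq:approx}, $\|\dot x-F(x)\|_\infty\le\epsilon$ in the region.

It remains to keep solutions in the region. They move strictly inward at $|x_i|=2$, as we may assume $\epsilon<1/D$. In the region, the time derivative of $g_k(x)$ is bounded and $\rho_k$ is bounded away from zero, independently of the remaining speeds. A large $\kappa_k$ thus makes solutions move strictly inward at $|x_k-g_k(x)|=\sqrt s$. Now $\dot\phi_{i'}$ and $\dot\phi_{i''}$ are bounded independently of $\kappa_{i'}$ and $\kappa_{i''}$, and taking these speeds large handles the last two constraints. Finally, define $\iota(x)$ by $x_k=g_k(x)$, $x_{i'}=\phi_{i'}$, $x_{i''}=\phi_{i''}$ and $\pi^u_{c(u)}=0$. For small $\eta$, all states within $\eta$ of $\iota(x)$ satisfy \eqref{eq:region} strictly.
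\end{proof}

\subsection{Removing the Biases}
The biases could be supplied by a very large block $U$ that favors one phase. We keep $U$ in such a state by exposing it to an oscillating field of mean zero, which has a net effect because $e^{-y}$ is convex. The oscillation comes from the biased network itself, through a very small block $B$. By symmetry of the couplings, $U$ exerts an enormous field on $B$. That field is almost static, and a third block $Z$ cancels it by integral feedback.

\begin{lemma}\label{lem:unbiased}
Some network without biases follows $F$.
\end{lemma}

\begin{proof}
In this proof the constants in $O(\cdot)$ are absolute, and $|\cdot|$ is the Euclidean norm. For each $i$, append to $F$ two coordinates obeying
\begin{equation}\label{eq:osc}
\dot p=-q+p(1-p^2-q^2),\qquad\dot q=p+q(1-p^2-q^2).
\end{equation}
An $\epsilon$-solution of \eqref{eq:osc} that starts within $\epsilon$ of $(1,0)$ satisfies
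\begin{equation}\label{eq:circle}
(p,q)=(\cos\vartheta,\sin\vartheta)+O(\epsilon),\qquad\dot\vartheta=1+O(\epsilon),\qquad\dot q=p+O(\epsilon),
\end{equation}
where $\vartheta$ is the polar angle. The enlarged system is $\max(D,24)$-sparse. Lemma~\ref{lem:biased} gives a biased network that follows it, with some tolerance $\eta_1$. We call this network the \emph{core}. The units belonging to $x_i$ and to its two new coordinates form a \emph{cell}. To each cell we add blocks $B,L_0,L_1,L_2,U,Z$, and we omit the index of the cell.

\emph{Step 1: the block $B$.} Couple $B$ to the output block of $p$ with $W_{Bp}=2\epsilon/\lambda$, and give it the bias $-W_{Bp}\sigma\bar\pi^p$. By \eqref{eq:decomp} and $\pi_0^p\le\epsilon\lambda$, these contribute $\epsilon(p\,d_1+O(\epsilon))$ to $y^B$. Choose $n_B$ so small that $W_{pB}$ changes the equations of the core by at most $\eta_1/3$.

\emph{Step 2: replacing the biases.} After adding multiples of $\one$, the biases $b^u$ of the cell and of $B$ are nonnegative. Delete them and set $W_{uL_a}=b^u_{a+1}$. If $\pi^{L_a}=e_a$ for all $a$, the fields are unchanged. Choose $\tau\in(0,\frac1{10})$ so small that the inequalities
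\begin{equation}\label{eq:latch}
\pi^{L_a}_{a+1}\le2\tau,\qquad\pi^{L_a}_{a+1}+\pi^{L_a}_{a+2}\le4\tau\qquad(a\in\mathbb Z_3)
\end{equation}
limit the change in the equations of the core to $\eta_1/3$, and the change in $y^B$ to $\epsilon^2$.

Give the $L_a$ speed one and set $W_{L_0U}=W_{L_1L_0}=W_{L_2L_1}=20\log(e/\tau)$. Choose $n_{L_2},n_{L_1},n_{L_0},n_U$, in this order, so large that all other weights $W_{L_av}$ of each $L_a$ sum to at most $1$, and $W_{UL_0}\le\epsilon$. We claim that \eqref{eq:latch} persists as long as
\begin{equation}\label{eq:gap}
\pi^U_2-\max(\pi^U_0,\pi^U_1)\ge\tfrac1{20}.
\end{equation}
Indeed, under \eqref{eq:latch} and \eqref{eq:gap} the exit rates $r_0,r_1,r_2$ of $L_a$ satisfy $r_a\le\tau\min(r_{a+1},r_{a+2})$. The two quantities in \eqref{eq:latch} have derivatives
\[
r_a\pi_a-r_{a+1}\pi_{a+1}\qquad\text{and}\qquad r_a\pi_a-r_{a+2}\pi_{a+2}.
\]
On the respective boundaries these are at most $-\tau r_{a+1}$ and $-\tau r_{a+2}$. The rates are bounded away from zero, so the claim holds for $\eta$-solutions when $\eta$ is small.

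\emph{Step 3: closing the loop.} Set $W_{UB}=3/\epsilon$. This determines $W_{BU}=:\epsilon K$, where $K$ is a large constant. Put $\nu=\epsilon/(1+K)$ and
\[
W_{ZB}=\frac{3\nu}\epsilon,\qquad W_{BZ}=\frac{3\epsilon}{\nu^2},\qquad n_Z=\frac{\epsilon^2n_B}{\nu^3},
\]
so that $n_ZW_{ZB}=n_BW_{BZ}$. Define zero-sum vectors $\psi,\zeta,w$ by
\[
\pi^B=\tfrac13(\one+\epsilon\psi),\qquad\pi^Z=\tfrac13(\one+\nu^2\zeta),\qquad w=\sigma\bigl(\zeta+K(\pi^U-\tfrac13\one)\bigr).
\]
After fixed multiples of $\one$ are dropped, the fields are
\[
y^B=\epsilon\bigl(w+p\,d_1+O(\epsilon)\bigr),\qquad y^U=\sigma\psi+O(\epsilon),\qquad y^Z=\nu\sigma\psi .
\]
In this normalization take $\kappa_B=1/\epsilon$ and $\kappa_U=\kappa_Z=\epsilon\nu$. Extend $\iota$ by $(p,q)=(1,0)$, $\pi^{L_a}=e_a$, $\psi=d_1$, $w=0$ and $\pi^U=\pi^*$, where
\[
\pi^*=\frac{(1,1,\omega)}{2+\omega},\qquad\omega=\frac1{2\pi}\int_0^{2\pi}e^{\cos\vartheta}\,d\vartheta\ge\frac54 .
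\]
The left side of \eqref{eq:gap} is at least $\frac1{13}$ at $\pi^*$. The new tolerance $\eta\le\eta_1/3$ is chosen last, so that its effects on the equations and initial values below are absorbed in the terms $O(\epsilon)$.

\emph{Step 4: the loop sustains itself.} Consider an $\eta$-solution that starts within $\eta$ of the image of $\iota$. Stop it at the first time at which, in some cell, equality holds in \eqref{eq:gap}, or $|w|=1$, or $|\psi|=2$. Until then \eqref{eq:latch} holds, so the core performs an $\eta_1$-solution of its biased equations. In particular \eqref{eq:circle} holds. Also $|\zeta|\le1+K$. Expanding the exponentials in \eqref{eq:phase} gives
\begin{align*}
\dot\psi&=\epsilon^{-1}\bigl[(\sigma-1)(\psi-w-p\,d_1)+O(\epsilon)\bigr],\\
\dot\zeta&=\epsilon\bigl[(1-\sigma)\sigma\psi+O(\epsilon)\bigr],\\
\dot\pi^U&=\kappa_U\bigl[(\sigma-1)(e^{-\sigma\psi}\circ\pi^U)+O(\epsilon)\bigr].
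\end{align*}
Since $K\kappa_U\le\epsilon^2$ and $\sigma^3=1$, we get $\dot w=\epsilon[(\sigma^2-1)\psi+O(\epsilon)]$.

We use the following fact three times. Let $Q$ be a fixed generator of an irreducible chain on $\mathbb Z_3$, acting on distributions. It is exponentially stable on zero-sum vectors. So if a zero-sum curve satisfies $z(0)=O(\epsilon)$ and $\dot z=\kappa[Qz+O(\epsilon)]$, then $z=O(\epsilon)$ at all times, whatever the value of $\kappa>0$.

First take $z=\psi-w-p\,d_1$, with $Q=\sigma-1$ and $\kappa=1/\epsilon$. The fact applies because $\dot w$ and $\dot p$ are $O(1)$, and it gives $\psi=w+p\,d_1+O(\epsilon)$.

Next take $z=w-\epsilon q(\sigma^2-1)d_1$, with $Q=\sigma^2-1$ and $\kappa=\epsilon$. The fact applies because $\dot q=p+O(\epsilon)$. It gives $w=O(\epsilon)$, and so $\psi=d_1\cos\vartheta+O(\epsilon)$.

Since $\sigma d_1=e_0-e_1$, we now have $\dot\pi^U=\kappa_U[Q(\vartheta)\pi^U+O(\epsilon)]$, where
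\[
Q(\vartheta)=(\sigma-1)\operatorname{diag}(e^{-\cos\vartheta},e^{\cos\vartheta},1).
\]
The average of $Q(\vartheta)$ is $\bar Q=(\sigma-1)\operatorname{diag}(\omega,\omega,1)$, and $\bar Q\pi^*=0$. The matrix $Q_1(\vartheta)=\int_0^\vartheta(Q-\bar Q)$ is periodic and has zero column sums. The curve $z=\pi^U-\pi^*-\kappa_UQ_1(\vartheta)\pi^U$ satisfies $\dot z=\kappa_U[\bar Qz+O(\epsilon)]$. Hence $\pi^U=\pi^*+O(\epsilon)$.

Thus $|w|=O(\epsilon)$, $|\psi|\le\sqrt2+O(\epsilon)$, and the left side of \eqref{eq:gap} is at least $\frac1{13}-O(\epsilon)$. For small $\epsilon$ the solution is never stopped. The core therefore performs an $\eta_1$-solution throughout, which proves the lemma.
\end{proof}

\subsection{The Nonlinear Map and the Markov Chain}
We can now prove the main result. For node sets $V_1,\dots,V_N$ and $P\in\Delta^n$, put
\[
X_i(P)=\frac1\lambda\Bigl(1-\frac2{|V_i|}\sum_{j\in V_i}P_{I,j}\Bigr).
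\]
The \emph{read-out} of a sequence $P(0),P(1),\dots$ is the piecewise linear curve that takes the value $X(P(3k))$ at time $kh$.

\begin{theorem}\label{thm:main}
For all $D\ge1$ and $\epsilon>0$ there are $\epsilon_0,\lambda,C>0$ and $h\in(0,\epsilon]$ with the following property. Let $0<\beta\le\epsilon_0$ and $m\ge C/\beta$, and let $F$ be a $D$-sparse system of any dimension $N$. Then there are a connected graph with at most $CmN$ nodes and degrees at most $C/\beta$, disjoint node sets $V_1,\dots,V_N$, and a continuous map $\iota:[-1,1]^N\to\Delta^n$ with $X\circ\iota=\mathrm{id}$, such that for all $\delta,\gamma\in[1-\epsilon_0,1]$ and $x^0\in[-1,1]^N$:
\begin{enumerate}
\item[a)] We have $\beta\lambda_{\max}(A)/\delta>1$, and the endemic fixed point is locally exponentially stable.
\item[b)] If $\|P(0)-\iota(x^0)\|_\infty\le\epsilon_0$, the read-out of the orbit of $\Phi$ starts within $\epsilon$ of $x^0$ and is an $\epsilon$-solution of $F$ for all time.
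\item[c)] If the $\xi_j(0)$ are independent with laws $\iota(x^0)_j$, the same holds for the read-out of the first $3k$ steps of the Markov chain, with probability at least $1-CN(k+1)e^{-m/C}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the network of Lemma~\ref{lem:unbiased}, written exactly in the form \eqref{eq:phase}, with tolerance $\eta$.

\emph{Step 1: a map on blocks.} Give each block $u$ a private background block $o=o(u)$, with
\[
W_{oo}=4\log2,\qquad W_{uo}=4\log\frac1{h\kappa_u},
\]
and with $n_o$ so large that $W_{ou}\le h^2$. Here $h$ is small. On the enlarged set of blocks, let $\Psi$ be the map
\[
(S_u,I_u,R_u)\mapsto\bigl(R_u+q_uS_u,\ (1-q_u)S_u,\ I_u\bigr),\qquad q_u=\exp\Bigl(-\sum_vW_{uv}I_v\Bigr).
\]
Call a sequence of block states an \emph{approximate orbit} if each term is within $h^2$ of the image of its predecessor, and the background blocks start within $h^2$ of $(\frac12,\frac14,\frac14)$.

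For an isolated background block this point is fixed. Its characteristic polynomial is $z^2-(\log2-\frac12)z+\frac12$, with roots of modulus $2^{-1/2}$. Hence $I_o=\frac14+O(h^2)$ along every approximate orbit, and $e^{-W_{uo}I_o}=h\kappa_u(1+O(h))$.

For the original blocks, use at time $t$ the rotating coordinates
\[
(\pi^u_t,\pi^u_{t-1},\pi^u_{t-2})=(S_u,I_u,R_u),
\]
with subscripts modulo $3$. A step of $\Psi$ at a time $t\equiv a$ moves the mass $q_u\pi^u_a$ from phase $a$ to phase $a+1$ and changes nothing else. Moreover $q_u=h\kappa_ue^{-y_a^u}(1+O(h))$. Three steps of an approximate orbit are thus one Euler step of length $h$ for \eqref{eq:phase}, up to an error $O(h^2)$. The piecewise linear curve through the states at steps $3k$, placed at times $kh$, is an $O(h)$-solution. Fix $h\le\epsilon$ so that it is an $\eta$-solution and $h^2\le\eta$.

\emph{Step 2: the graph.} Replace each block $u$ by a set $V_u$ of $\lceil mn_u\rceil$ nodes. For each pair $u,v$ with $E_{uv}>0$, including $u=v$, we find edges between $V_u$ and $V_v$, with degrees $O(1/\beta)$, such that
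\begin{equation}\label{eq:cut}
\frac1{|V_u|}\sum_{i\in V_u}\Bigl|\beta\sum_{j\in V_v,\,j\sim i}z_j-W_{uv}\bar z\Bigr|=O(\sqrt\beta)\qquad\text{for all }z\in[0,1]^{V_v},
\end{equation}
and likewise with $u$ and $v$ exchanged. Here $\bar z$ is the average of $z$.

This is a standard estimate for sparse random graphs (compare \cite{guedon}). Include each edge independently with probability $E_{uv}/(\beta mn_un_v)$, which is at most one when $m\ge C/\beta$. Let $A'$ be the resulting $V_u\times V_v$ adjacency matrix. Each entry of $\beta\,\mathbb EA'z$ equals $W_{uv}\bar z+O(1/m)$. For $a\in\{\pm1\}^{V_u}$ and $z\in\{0,1\}^{V_v}$, the quantity $a^T(A'-\mathbb EA')z$ is a sum of independent centered variables bounded by $2$, with total variance $O(m/\beta)$. By Bernstein's inequality and a union bound over the $2^{O(m)}$ pairs $(a,z)$, all these sums are $O(m/\sqrt\beta)$ with probability at least $0.9$. By convexity this gives \eqref{eq:cut}, and the exchanged version follows in the same way.

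To bound the degrees, let $d=O(1/\beta)$ be at least twice every expected degree, and delete all edges at nodes of degree above $d$. Each degree $Y$ satisfies $\mathbb E[Y1_{\{Y>d\}}]\le4\operatorname{Var}(Y)/d\le2$. With probability at least $0.9$, only $O(m)$ edges are deleted, which changes the left side of \eqref{eq:cut} by $O(\beta)$. So a suitable edge set exists. We fix one for each pair separately. We then add a path through all nodes, which connects the graph and gives each node at most two new neighbors.

\emph{Step 3: block averages.} For $\beta\le\frac12$ and $y=\beta\sum_{j\sim i}P_{I,j}$ we have $e^{-(1+\beta)y}\le1-f_i\le e^{-y}$, so $|1-f_i-e^{-y}|\le\beta$. Write $\bar P$ for the vector of block averages of $P$. By \eqref{eq:map} and \eqref{eq:cut}, for \emph{every} $P\in\Delta^n$,
\begin{equation}\label{eq:avg}
\bigl\|\overline{\Phi(P)}-\Psi(\bar P)\bigr\|_\infty=O\bigl(\sqrt\beta+(1-\delta)+(1-\gamma)\bigr).
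\end{equation}
Choose $\epsilon_0\le h^2$ so that this is at most $h^2/2$. Let $\iota(x^0)$ give each node the state of its block, taken from Lemma~\ref{lem:unbiased} for the original blocks and equal to $(\frac12,\frac14,\frac14)$ for the background blocks. The block averages of the orbits in b) are then approximate orbits. Since $\pi^i_2=I_i$ at times divisible by three, Step 1 and Lemma~\ref{lem:unbiased} prove b).

The bound \eqref{eq:avg} also applies to $P=\xi(t)$. By Hoeffding's inequality, the block averages of $\xi(t+1)$ are within $h^2/2$ of those of $\Phi(\xi(t))$, except with conditional probability $O(Ne^{-m/C})$. The same bound applies to the deviation of $\xi(0)$ from its mean. A union bound over the steps proves c).

Finally, \eqref{eq:cut} with $u=v=o$ shows that a background block induces a subgraph of average degree $(4\log2-O(\sqrt\beta))/\beta$. So $\beta\lambda_{\max}(A)>2$ when $\epsilon_0$ is small, and a) follows from Theorem~\ref{thm:local}.
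\end{proof}

For fixed $F$ and fixed rates, letting $m\to\infty$ in c) gives bounded-degree graphs on which the exact chain follows $F$ for $e^{\Omega(n)}$ steps, with probability $1-e^{-\Omega(n)}$.

\section{Chaos and Computation}

\subsection{Chaos}
We iterate an interval map by copying between two registers, a device used by Branicky \cite{branicky}.

\begin{corollary}
There is an absolute constant $\epsilon_1>0$ such that, whenever $0<\beta\le\epsilon_1$ and $\delta,\gamma\in[1-\epsilon_1,1]$, there is a connected graph on which the endemic fixed point is locally exponentially stable and $\Phi$ has positive topological entropy.
\end{corollary}

\begin{proof}
Let $g(x)=\sin(2\pi|x|)$ and $r(x)=\sgn(x)(|x|-\frac32)^+$. Apply Theorem~\ref{thm:main}, with small $\epsilon$, to \eqref{eq:osc} together with
\[
\dot z=3q^+(g(x)-z)-r(z),\qquad\dot x=3q^-(z-x)-r(x).
\]
Start from the image under $\iota$ of $(p,q,x,z)=(1,0,x^0,0)$. Let $t_k$ be the time at which $\vartheta=2\pi k$. Since $\dot\vartheta=1+O(\epsilon)$, the value $x(t_k)$ depends continuously on $x^0$.

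Suppose $|x|,|z|\le1.1$ at time $t_k$. During the next half turn $x$ changes by $O(\epsilon)$, and $z$ ends within $3e^{-6}+O(\epsilon)$ of $g(x(t_k))$. During the second half turn $z$ changes by $O(\epsilon)$, and $x$ ends within $3e^{-6}+O(\epsilon)$ of $z$. The terms $r$ vanish throughout. By induction,
\[
|x(t_{k+1})-g(x(t_k))|\le0.1\qquad\text{for all }k.
\]
Let $J_\pm=\pm[\frac14,\frac34]$. If $x(t_k)$ maps a closed interval of values $x^0$ onto $J_+$ or $J_-$, then $x(t_{k+1})$ covers $[-0.9,0.9]$ on that interval. It thus maps closed subintervals onto each of $J_+$ and $J_-$. Hence every sequence of signs is the itinerary of some orbit.

If two read-outs stay within a small distance $\rho$, then their times $t_j$, and so their values $x(t_j)$, differ by $O(\rho)$. Orbits with different itineraries are therefore separated by a fixed distance. We obtain $2^k$ separated orbits of length $O(k/h)$, so the entropy is positive.
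\end{proof}

\subsection{Long Oscillations and Hardness of Prediction}
Here we use that $\epsilon_0$ does not depend on $N$. The \emph{majority pattern} of $P$ records, for each $i$, whether the mean infection probability on $V_i$ is below $\frac12$.

\begin{corollary}
There is an absolute constant $\epsilon_2>0$ such that the following hold for all fixed $0<\beta\le\epsilon_2$ and $\delta,\gamma\in[1-\epsilon_2,1]$, on connected graphs of bounded degree whose endemic fixed point is locally exponentially stable.
\begin{enumerate}
\item[a)] For infinitely many $n$ there are such a graph, node sets $V_i$, and a nonempty open set of initial states from which the majority pattern of $P(3k)$ cycles forever through $2^{\Omega(n)}$ distinct values.
\item[b)] Given such a graph, a rational $P(0)$ and a node set $V$, it is PSPACE-hard to decide whether the mean infection probability on $V$ is below $\frac12$ at some time $3k$.
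\end{enumerate}
\end{corollary}

\begin{proof}
Fix a deterministic Turing machine that stays within its $\ell$ tape cells and moves its head at each step. Give each cell bits for its symbol, a head flag for each control state, and a transition flag for each pair of state and symbol. Carry out a move one bit at a time: raise the transition flag, lower the head flag, correct the symbol bits in order, raise the new head flag, and lower the transition flag. Whether a bit is the next to flip is determined by its own cell and the two adjacent cells.

This defines a map $g$ on $\{\pm1\}^N$, with $N=O(\ell)$ and bounded fan-in and fan-out. Until the machine halts, $z^{k+1}=g(z^k)$ differs from $z^k$ in a single coordinate $i_k$, and any three consecutive $i_k$ are distinct. A halting configuration is fixed by $g$.

We use a continuous version of the switching network of \cite{glass}. Let $\hat g$ be the multilinear extension of $g$, let $\operatorname{sat}$ clip each coordinate to $[-1,1]$, and put
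\[
F(x)=\hat g(\operatorname{sat}(x/a))-x
\]
for a small absolute constant $a>0$. This system is $D$-sparse with $D$ independent of $\ell$. We claim that, for small $\epsilon$, an $\epsilon$-solution started within $\epsilon$ of $z^0$ has the successive sign patterns $z^0,z^1,\dots$.

At stage $k$ put $y_j=z_j^kx_j$. Assume inductively that the stage starts with $y_{i_{k-1}}\ge a$, $y_{i_{k-2}}\ge0.3$, and $y_j\ge0.5$ for all other $j$, including $i_k$. Until $y_{i_k}$ reaches $a$, we have $\dot y_{i_k}=-1-y_{i_k}$ and $\dot y_j=1-y_j$ for $j\ne i_k$, with errors at most $\epsilon$. Up to errors $O(a+\epsilon)$, this takes time at least $\log\frac32$, and at the end $y_{i_{k-1}}\ge\frac13$ and $y_j\ge\frac8{15}$ for $j\ne i_k,i_{k-1}$. Since $i_{k+1}\ne i_k$, the function $\hat g_{i_k}$ is constant on the segment from $z^k$ to $z^{k+1}$. So $y_{i_k}$ goes on to $-a$ in time $O(a)$, while the other coordinates change by $O(a)$. This gives the hypothesis for stage $k+1$. At a halting configuration all signs persist. The claim follows.

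Apply Theorem~\ref{thm:main} with $m=C/\beta$, so that $n=O(\ell)$. Each sign pattern lasts longer than $h$, so it appears as a majority pattern. A binary counter that wraps around proves a).

For b), take a linear-space machine with a PSPACE-complete language, accepting only at its first cell. Such a machine exists by padding. Let $V$ be the output set of the accepting head flag. The edge sets between blocks and the values of $\iota(z^0)$ on blocks come from fixed finite lists, and are selected by the local structure of the tape. Replace those values by fixed rational states within $\epsilon_0$. The graph and $P(0)$ can then be written down in polynomial time, and the event in b) occurs exactly when the machine accepts.
\end{proof}

\section{Conclusions}

The uniqueness theorem of \cite{source} can be strengthened to local stability on all undirected graphs when $\beta\le\gamma/(4-2\gamma)$. It cannot be strengthened to convergence, either to the fixed point or to cycles, for all graphs and rates, even if $\beta$ is small and the degrees are bounded. The mean-field approximation is not the cause, since the exact chain follows the same prescribed equations for exponentially long times.

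Our examples use specially built graphs and initial states. They need $\delta$ and $\gamma$ very close to one, and we have not estimated $\epsilon_0$ or the read-out scale $\lambda$. We leave open for which $(\beta,\delta,\gamma)$ the endemic fixed point attracts all interior orbits on every graph.

\end{document}
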